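\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{restated}[1]{\medskip\par\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prec}{\operatorname{prec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Size of Models for Upper Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pucella showed that every satisfiable formula of their logic of
upper probabilities, with integer coefficients, has a model of polynomial
size. We determine how small the model can be made. For formulas that mention
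$k\ge 12$ events, $\lfloor (k+1)^2/4\rfloor$ worlds always suffice and are
sometimes necessary. With bounded coefficients, the probabilities need
denominators of $(\frac18+o(1))k^2\log_2 k$ bits in the worst case, and we
find the corresponding asymptotics for every bound on the coefficients. For
formulas with $b$-bit coefficients and $N$ symbols (each proposition or
coefficient counting as one), the worst case is $\Theta(N^2)$ worlds,
$\Theta(N)$ measures, and $\Theta(N^2\log N+Nb)$ bits per probability. A single
formula attains all three.
\end{abstract}

\section{Introduction}

A set of probability measures can take much more room to write down than the
information that it represents. Suppose that a token is drawn from a box, and
that every token has one of $n$ colors and one of $n$ shapes. We are told that
the colors are equally frequent, and nothing about the shapes. Each color then
has upper probability $1/n$, and each shape has upper probability $1$. These
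are statements about $2n$ events, and ordinary probabilities for $2n$ events
can always be realized on $2n+1$ possible worlds. Here we need $n^2$ worlds,
since a measure that makes a given shape certain must still spread its mass
over all the colors.

The cost of writing down a model is the basis of the usual decision procedures
for logics of uncertainty. Fagin, Halpern, and Megiddo (1990), whom we refer to
as FHM, study Boolean combinations of linear inequalities between
probabilities. They prove that a satisfiable formula of length $N$ with $b$-bit
integer coefficients has a model with at most $N$ worlds, in which each
probability has $O(N\log N+Nb)$ bits. Halpern and Pucella (2002), whom we refer
to as HP, interpret the same language using upper probabilities. Their
small-model theorem, which puts the satisfiability problem in NP, gives $N^2$
worlds, $N$ measures, and $O(N^2\log N+N^2b)$ bits per probability. The method
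has since been applied to expectation (Halpern \& Pucella, 2007) and to other
probabilistic logics (Kokkinis, 2017). We know of no improvement to the HP
bounds, and of no matching lower bounds.

There is some reason to suspect that the last of these bounds is an artifact
of the proof. It comes from solving for all the measures at once, whereas each
measure by itself is subject to only about $N$ constraints. Indeed, for a
comparative logic that is also interpreted over sets of measures,
Harrison-Trainor, Holliday, and Icard (2017, Theorem~9) obtain models with
$O(N^2)$ worlds and only $O(N\log N)$ bits per probability.

In this paper, we show that the term $N^2b$ can be reduced to $Nb$, and that
nothing else in the HP bounds can be improved by more than a constant factor.
In particular, a satisfiable formula of length $N$ with coefficients $0$ and
$\pm1$ can force $\Omega(N^2)$ disjoint events to have upper probabilities that
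are positive but at most $2^{-\Omega(N^2\log N)}$. (Throughout, a primitive
proposition counts as one symbol.)

We obtain much more precise answers in terms of the number $k$ of events that
a formula mentions, with no restriction on how long the description of an
event may be. For $k\ge12$, the number of worlds needed in the worst case is
exactly $\lfloor(k+1)^2/4\rfloor$. If the coefficients, after like terms are
collected, are integers of absolute value at most $H$, then the number of bits
needed for a denominator in the worst case is $(1+o(1))F(k,H)$ as
$k\to\infty$, uniformly in $H\geq 1$, where
\begin{equation}\label{e:F}
F(k,H)=
\begin{cases}
\dfrac{(k\log k+2\log H)^2}{8\log k} & \text{if } H\le k^{k/2},\\[2ex]
k\log H & \text{if } H\ge k^{k/2}.
\end{cases}
\end{equation}
(Logarithms are to base $2$.) The second case is what a chain of inequalities
already forces for a single measure. The first is where sets of measures make
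a difference.

The upper bounds refine the linear program of HP. They rest on the observation
that a measure needs a large support only if it attains many of the upper
probabilities, in which case few other measures are needed. The lower bounds on
precision use systems of $n$ equations with coefficients $0$ and $1$ whose
solutions involve ratios as large as $n^{(1/2-o(1))n}$. Such systems are known
from the work of H{\aa}stad (1994) and Alon and V\~u (1997), and a recent
preprint (arXiv:2612.28495, Theorem~5.2) shows how to prescribe the exact
denominator of the solution. One such system accounts for $O(k\log k)$ bits.
What is new here is that linearly many measures can impose such systems on the
\emph{same} events, in such a way that their effects multiply. To reach the
constant $1/8$, each additional measure must cost only one additional event.

We proceed as follows. Section~\ref{s:size} recalls the logic and defines the
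quantities that we study. Section~\ref{s:worlds} determines the number of
worlds, and Section~\ref{s:prec} the size of the probabilities, in terms of the
number of events. Section~\ref{s:short} gives the bounds in terms of length.
The longer verifications are collected in Appendix~\ref{a:proofs}.

\section{Measuring the Size of a Model}\label{s:size}

We first recall the logic of HP. A \emph{basic likelihood formula} has the form
\[\theta_1l(\phi_1)+\cdots+\theta_ml(\phi_m)\ge\alpha,\]
where the $\phi_i$ are propositional formulas. As in the decision problem
studied by HP, the coefficients $\theta_1,\ldots,\theta_m,\alpha$ are integers.
A \emph{formula} is a Boolean combination of basic likelihood formulas. We use
$\le$, $<$, and $=$ as abbreviations, and move terms across inequalities
freely. A \emph{structure} $M=(\Omega,\Sigma,\cP,\pi)$ consists of a set
$\Omega$ of worlds, an algebra $\Sigma$ on $\Omega$, a nonempty set $\cP$ of
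probability measures on $\Sigma$, and a truth assignment $\pi(w)$ for each
world $w$, such that every propositional formula defines a set in $\Sigma$. We
write $\mu(\phi)$ for the measure of this set. The term $l(\phi)$ denotes the
upper probability $\sup_{\mu\in\cP}\mu(\phi)$. A \emph{model} of $f$ is a
structure in which $f$ is true.

It is convenient to have the suprema attained. Given a model $M$ of $f$, let
$W$ be the finite set of truth assignments to the primitive propositions of $f$
that occur in $M$. Each $\mu\in\cP$ induces a distribution on $W$. The
\emph{closure} of $M$ is the structure on $W$ whose measures are these
distributions and their limits. It has no more worlds than $M$, and it gives
the same upper probability to every formula in those propositions. By
compactness, each of these upper probabilities is attained.

We use four parameters of a formula $f$. Its \emph{length} $|f|$ is its number
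of symbols, where a primitive proposition or a coefficient counts as one
symbol. The largest number of bits in the absolute value of a coefficient is
$\|f\|$. The \emph{events} of $f$ are the distinct propositional formulas
$\phi$ for which $l(\phi)$ occurs in $f$. The \emph{height} of $f$ is the least
integer $H\ge1$ that bounds the absolute values of all coefficients once like
terms have been collected in each basic likelihood formula. Thus $f$ has at
most $|f|$ events, and height at most $|f|2^{\|f\|}$.

A structure is \emph{rational} if $\Omega$ and $\cP$ are finite,
$\Sigma=2^\Omega$, and every $\mu(w)$ is rational. Its \emph{entries} are the
nonzero numbers $\mu(w)$, one for each pair $(\mu,w)$ with $\mu(w)>0$. Its
\emph{precision} is the logarithm of the largest denominator of an entry,
written in lowest terms. Let $\Prec(k,H)$ be the least number such that every
satisfiable formula with at most $k$ events and height at most $H$ has a
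rational model of at most that precision.

Our lower bounds on precision all come from the following observation. If
$0<l(\phi)\le2^{-G}$ in a rational structure, then some entry at a world
satisfying $\phi$ is at most $2^{-G}$, and so has denominator at least $2^G$.

\section{The Number of Worlds}\label{s:worlds}

Let $A_1,\ldots,A_k$ be subsets of a finite set $W$, and let
$u\in\mathbb{R}^k$. A \emph{witness family} for $u$ is a list
$\mu_1,\ldots,\mu_r$ of probability measures on $W$ such that
$\max_j\mu_j(A_i)=u_i$ for every $i$. Carath\'eodory's theorem, applied to one
measure per event, turns any witness family into one with at most $k(k+1)$
entries. This is wasteful, because the number of measures and the sizes of
their supports cannot both be close to $k$. Put
\[w_k=\max\{2k,\lfloor(k+1)^2/4\rfloor\},\]
so that $w_k=\lfloor(k+1)^2/4\rfloor$ for $k\ge6$.

\begin{proposition}\label{p:witness}
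If $u$ has a witness family, then it has one with $r\le k$ measures, in which
every support has size at most $k-r+2$ and the sizes of the supports sum to at
most $w_k$.
\end{proposition}

The box of tokens needs $k^2/4$ worlds, which is already asymptotically
optimal. To meet the bound exactly, each measure must use one further world,
and no two measures may be able to share it.

\begin{theorem}\label{t:worlds}
Let $k\ge12$. Every satisfiable formula with at most $k$ events has a model
with at most $\lfloor(k+1)^2/4\rfloor$ worlds, and some satisfiable formula
with $k$ events has no model with fewer.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition~\ref{p:witness} to the closure of a
model, and discard the worlds outside the supports.

For the lower bound, let $s=\lfloor k/2\rfloor\ge6$ and $r=k-s$. Then
$r(s+1)=\lfloor(k+1)^2/4\rfloor$. Since $r\le s+1\le\binom s3$, we can choose
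distinct sets $U_1,\ldots,U_r\subseteq\{1,\ldots,s\}$ of size $s-3$. Let
$\cZ_j$ consist of $U_j$, the $s-3$ singletons contained in $U_j$, and the
three pairs contained in the complement of $U_j$. Then $|\cZ_j|=s+1$, and every
$i\in\{1,\ldots,s\}$ belongs to exactly two members of $\cZ_j$. Let
\begin{gather*}
W=\{(j,Z):1\le j\le r,\ Z\in\cZ_j\},\\
C_i=\{(j,Z)\in W:i\notin Z\},\qquad
A_j=\{(j,Z):Z\in\cZ_j,\ Z\ne U_j\}.
\end{gather*}
Choose satisfiable, mutually exclusive, and exhaustive propositional formulas,
one for each element of $W$, and identify subsets of $W$ with the corresponding
disjunctions. Consider the formula with $k$ events
\[\bigwedge_{i=1}^s\bigl((s+1)\,l(C_i)\le s-1\bigr)\ \wedge\
\bigwedge_{j=1}^r\bigl((s+1)\,l(A_j)\ge s\bigr).\]
It is satisfied by taking the uniform measures on the $r$ sets
$\{j\}\times\cZ_j$.

Now take any model, and fix $j$. In the closure there is a measure $\mu$ with
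$\mu(A_j)\ge s/(s+1)$, which we view as a distribution on $W$. Define
\[g(j',Z)=2|Z\cap U_j|+|Z\setminus U_j|+(2s-8)\,1_{A_j}(j',Z).\]
If $j'=j$, then $g(j',Z)=2s-6$. If $j'\ne j$, then $|Z|\le s-3$, and $Z\ne U_j$
because $|U_j|\ge3$ and $U_{j'}\ne U_j$; hence $g(j',Z)<2s-6$. On the other
hand, each $i$ belongs to $Z$ with $\mu$-probability at least $2/(s+1)$, so the
expectation of $g$ is at least
\[(2s-3)\frac2{s+1}+(2s-8)\frac s{s+1}=2s-6.\]
Equality must therefore hold throughout. That is, $\mu$ is concentrated on
$\{j\}\times\cZ_j$, it gives $(j,U_j)$ probability $1/(s+1)$, and each $i$
belongs to $Z$ with probability exactly $2/(s+1)$. It follows that each
singleton has probability $1/(s+1)$. Any two of the three pairs have total
probability $2/(s+1)$, so each pair has probability $1/(s+1)$ as well. Since
$j$ was arbitrary, each of the $r(s+1)$ exclusive formulas holds at some world
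of the model.
\end{proof}

The bound of $k$ measures in Proposition~\ref{p:witness} is also exact, as we
see by giving upper probability $1$ to $k$ exclusive events.

\section{The Size of the Probabilities}\label{s:prec}

We now turn to $\Prec(k,H)$. Maximizing a quadratic shows that, for $k\ge2$,
the function in (\ref{e:F}) can be written as
\begin{equation}\label{e:max}
F(k,H)=\max_{0\le r\le k}\ (k-r)\Bigl(\frac r2\log k+\log H\Bigr),
\end{equation}
where $r$ is real, and that the maximum is attained at some $r\le k/2$. This
form explains the answer. It takes $k$ linear relations to pin down $k$ upper
probabilities. If $r$ of them are imposed by measures, then each of these
measures has about $k-r$ worlds in its support, and contributes a determinant
of about $\frac12(k-r)\log k$ bits. The other $k-r$ relations come from the
formula, and contribute about $\log H$ bits each. The upper bound follows this
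accounting.

\begin{proposition}\label{p:upper}
Every satisfiable formula with $k$ events and height at most $H$ has a rational
model with at most $k$ measures, at most $w_k$ worlds, and at most $w_k$
entries, in which every entry has denominator at most
\[\max_{0\le a\le k}\ (k+2)^{a(k-a)/2+2k+1}\,H^{k-a+1}.\]
\end{proposition}

For the lower bound, we need a homogeneous system with coefficients $0$ and $1$
whose solution contains a long geometric progression. As in H{\aa}stad (1994)
and Alon and V\~u (1997), the source of the growth is the Sylvester--Hadamard
matrix. The version below is chosen because it also has a short propositional
description, which we use in Section~\ref{s:short}.

Let $h=2^d\ge8$. For $0\le a,a'<h$, let $\ip a{a'}$ be the inner product
modulo $2$ of the binary expansions of $a$ and $a'$. Let $\cE_h$ be the
following system in the $2h-1$ unknowns
$x_0,\ldots,x_{h-1},z_1,\ldots,z_{h-1}$:
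\begin{align}
x_1+\cdots+x_{h-1}&=0, \tag{E1}\\
z_a+\sum_{a':\,\ip a{a'}=1}x_{a'}&=0\qquad(1\le a\le h-1), \tag{E2}\\
x_{a-1}+\sum_{a':\,\ip a{a'}=1}z_{a'}&=0\qquad(1\le a\le h-2). \tag{E3}
\end{align}

\begin{lemma}\label{l:amp}
The real solutions of $\cE_h$ are the multiples of one integer vector. In this
vector, $x_a=(h/4)^{h-2-a}$ for $0\le a\le h-2$, and every coordinate has
absolute value at most $(h/4)^{h-2}$.
\end{lemma}

Next we show how a single event can impose a linear relation with very large
coefficients. Let $y=(y_0,\ldots,y_{s-1})$ be a vector of nonnegative integer
weights with sum $2t>0$, and let $E(y)=\{\xi\in\{0,1\}^s:y\cdot\xi=t\}$. Call
$y$ \emph{rigid} if $E(y)$ affinely spans the hyperplane $y\cdot\xi=t$. Let
$\chi_y$ be a propositional formula in $p_0,\ldots,p_{s-1}$ whose satisfying
assignments are the members of $E(y)$. Thus $\chi_y$ says that the true
propositions carry exactly half of the weight.

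\begin{lemma}\label{l:markov}
Let $y$ be rigid, with sum $2t$.
\begin{itemize}
\item[(a)] In every structure, $l(\chi_y)\le\frac1t\sum_iy_i\,l(p_i)$.
\item[(b)] If $0<\lambda<1/2$, then for every $u\in\mathbb{R}^s$ sufficiently
close to $(\lambda,\ldots,\lambda)$ there is a measure $\mu$ on $\{0,1\}^s$
with $\mu(p_i)=u_i$ for all $i$ and $\mu(\chi_y)=y\cdot u/t$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is Markov's inequality, applied to each measure. For (b), note that
$E(y)$ is closed under complementation. Its centroid is therefore
$(\frac12,\ldots,\frac12)$, and this point lies in the relative interior of the
convex hull of $E(y)$. By rigidity, the convex hull of $E(y)\cup\{0\}$ is a
full-dimensional pyramid with apex $0$, so it contains
$(\lambda,\ldots,\lambda)$ in its interior. Every nearby $u$ is thus the mean of
a measure $\mu$ on $E(y)\cup\{0\}$. For this measure,
$y\cdot u=t\,\mu(\chi_y)$.
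\end{proof}

We need many rigid vectors that agree in most of their coordinates, but in
which one coordinate and the sum can be chosen freely. The next proposition
provides them. Its proof complements columns, as Alon and V\~u do, and controls
the sum by appending negated subset sums. The same devices are used to
prescribe a denominator in arXiv:2612.28495 (Lemmas 3.2 and~5.1), and the
proposition should be regarded as a variant of that result. For $h=2^d\ge8$ and
an integer $m\ge1$, put
\begin{equation}\label{e:nR}
n=2m(h-1)+1,\qquad R=(h/4)^{m(h-2)}.
\end{equation}

\begin{proposition}\label{p:weights}
There are integers $s$, $c$, and $v_1,\ldots,v_n$, depending only on $h$ and
$m$, with $n+2\le s\le n+O(\log n)$, $1\le c\le O(n)$, and $0\le v_i\le R$, for
which the following holds. For all integers $Q$ and $a$ with $R/2\le Q<R$ and
$0\le a<R$, there is a rigid vector $y$ of length $s$ and sum $2cQ$ such that
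$y_0=a$ and $y_i=v_i$ for $1\le i\le n$.
\end{proposition}

We now combine $r$ of these vectors. It would be natural to have each measure
pass a small quantity to the next, but the direct way of doing so uses separate
events for the input and the output of each measure. Instead, we let the
measures produce fractions with different denominators, and choose the
numerators so that the sum of the fractions barely exceeds an integer.

\begin{proposition}\label{p:tiny}
Let $n$ and $R$ be as in (\ref{e:nR}), and let $r$ and $H$ be integers with
$1\le r\le R/2$ and $H\ge1$. There is a satisfiable formula of height at most
$H$, with at most $n+r+O(\log(nr))$ events, all of whose models satisfy
\[0<l(q)\le H^{-n}(2r/R)^r,\]
where $q$ is a primitive proposition.
\end{proposition}

\begin{proof}
Take $s,c,v_1,\ldots,v_n$ from Proposition~\ref{p:weights}, and let
$Q_j=R/2+j$ for $0\le j<r$. By partial fractions,
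\[\gamma:=\frac{(r-1)!}{Q_0\cdots Q_{r-1}}
=\sum_{j=0}^{r-1}\frac{(-1)^j\binom{r-1}j}{Q_j}.\]
Clearly $0<\gamma<1$ and $\gamma\le(2r/R)^r$. Let
$K=\sum_{i=1}^nv_iH^i\le nRH^n$, and choose $0\le a_j<Q_j$ with
$a_j+K\equiv(-1)^j\binom{r-1}j\pmod{Q_j}$. Then
\begin{equation}\label{e:crt}
\sum_{j=0}^{r-1}\frac{a_j+K}{Q_j}=I+\gamma
\end{equation}
for an integer $I$ with $0\le I\le3rnH^n$. Write $I=\sum_{i=0}^nI_iH^i$, where
$0\le I_i<H$ for $i<n$ and $0\le I_n\le3rn$. Let $y^j$ be the rigid vector for
$Q_j$ and $a_j$, and let $\chi_j=\chi_{y^j}$. We may take the $\chi_j$ to be
syntactically distinct.

Let $q$ and $q'$ be new primitive propositions, and abbreviate $l(p_{s-1})$ by
$\lambda$. Consider the conjunction of $l(q)>0$ with
\begin{align}
l(p_i)-\lambda&=H\,(l(p_{i-1})-\lambda) &&(1\le i\le n),\label{e:d1}\\
l(p_i)&=\lambda &&(n<i<s-1),\label{e:d2}\\
l(q')&=l(\chi_0)+\cdots+l(\chi_{r-1}),\label{e:d3}\\
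l(q)&=c\,l(q')-2cr\lambda-\textstyle\sum_{i=0}^nI_i\,(l(p_i)-\lambda).
\label{e:d4}
\end{align}

In a model of this conjunction, put $\delta=l(p_0)-\lambda$. By (\ref{e:d1}),
$l(p_i)=\lambda+H^i\delta$ for $0\le i\le n$. In particular, $H^n\delta\le1$,
and the sum in (\ref{e:d4}) equals $I\delta$. By (\ref{e:d2}) and
Lemma~\ref{l:markov}(a),
\begin{equation}\label{e:chi}
l(\chi_j)\le2\lambda+\frac{a_j+K}{cQ_j}\,\delta .
\end{equation}
Summing over $j$ and using (\ref{e:crt}) gives
$c\,l(q')\le2cr\lambda+(I+\gamma)\delta$. Hence
$0<l(q)\le\gamma\delta\le\gamma H^{-n}$, as required.

To construct a model, choose a small $\lambda>0$, and then a sufficiently small
$\delta>0$. Let $u_i=\lambda+H^i\delta$ for $0\le i\le n$, and $u_i=\lambda$
for $n<i<s$. Lemma~\ref{l:markov}(b), applied to each $y^j$, gives measures
$\mu_0,\ldots,\mu_{r-1}$, all with mean $u$. For this set of measures,
(\ref{e:d1}) and (\ref{e:d2}) hold, and (\ref{e:chi}) is an equality for every
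$j$. A new primitive proposition can be given any upper probability in $[0,1]$,
by making it an independent coin with the same bias under every $\mu_j$. The
values required by (\ref{e:d3}) and (\ref{e:d4}) are
$2r\lambda+(I+\gamma)\delta/c$ and $\gamma\delta$, which are positive and as
small as we like. So the conjunction is satisfiable.

It remains to reduce the height. After like terms are collected, the only
coefficients that can exceed $H$ in absolute value are those of $l(q')$,
$l(p_n)$, and $\lambda$ in (\ref{e:d4}), and these are $O(nrH)$. For each of
these three terms $\tau$, introduce terms $\tau_e$ and $\tau'_e$, for
$0\le e\le O(\log(nr))$, each of which applies $l$ to a new primitive
proposition. Add the conjuncts $\tau_0=\tau$, $\tau_e'=\tau_e$, and
$\tau_{e+1}=\tau_e+\tau'_e$, so that $\tau_e=2^e\tau$. If the coefficient of
$\tau$ is $\pm(J+H\sum_eJ_e2^e)$, with $0\le J<H$ and $J_e\in\{0,1\}$, replace
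its contribution by $\pm(J\tau+\sum_eHJ_e\tau_e)$. The resulting formula has
height at most $H$ and implies the original one. It is still satisfiable, since
all the values $2^e\tau$ lie in $[0,1]$ when $\lambda$ and $\delta$ are small
enough. It has at most $s+r+O(\log(nr))$ events.
\end{proof}

\begin{theorem}\label{t:prec}
For all sufficiently large $k$ and all integers $H\ge1$,
\[\Bigl(1-O\Bigl(\frac{\log\log k}{\log k}\Bigr)\Bigr)F(k,H)\ \le\ \Prec(k,H)\
\le\ \Bigl(1+O\Bigl(\frac1k\Bigr)\Bigr)F(k,H),\]
where the implied constants are absolute. In particular,
$\Prec(k,H)=(\frac18+o(1))k^2\log k$ whenever $\log H=o(k\log k)$.
\end{theorem}

\begin{proof}
The bound in Proposition~\ref{p:upper} increases with $k$. By (\ref{e:max}),
its logarithm is at most $F(k,H)+O(k\log k)+\log H$. Taking $r=k/2$ and $r=0$
in (\ref{e:max}) shows that $F(k,H)\ge\frac18k^2\log k$ and
$F(k,H)\ge k\log H$. The upper bound follows.

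For the lower bound, put $\eta=\log\log k/\log k$. Let $r^*\le k/2$ attain the
maximum in (\ref{e:max}), and let $r=\lfloor r^*\rfloor+1$. Let $h$ be the
largest power of $2$ not exceeding $k/\log k$. Let $m$ be the largest integer
for which $n=2m(h-1)+1$ is at most $k-r-k/\log k$. For large $k$ we have
$h\ge8$ and $m\ge1$. Since $k-r^*\ge k/2$,
\begin{gather*}
n\ge k-r^*-1-\frac{3k}{\log k}\ge(1-O(\eta))(k-r^*),\\
\log R=\frac{n-1}2\cdot\frac{h-2}{h-1}\,\log\frac h4
\ge(1-O(\eta))\,\frac{k-r^*}2\,\log k.
\end{gather*}
In particular, $r\le R/2$ and $\log(2r)=O(\eta\log R)$. The formula of
Proposition~\ref{p:tiny} has at most $n+r+O(\log k)\le k$ events, and each of
its rational models has precision at least
\[n\log H+r\log\frac R{2r}\ \ge\
(1-O(\eta))\,(k-r^*)\Bigl(\log H+\frac{r^*}2\log k\Bigr).\qedhere\]
\end{proof}

\section{Short Formulas}\label{s:short}

The formulas used so far have few events, but the events can have long
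descriptions. They therefore do not settle whether the HP bounds, which are
stated in terms of $|f|$, are optimal. For this we need a different
construction. We can now afford several events per measure, but only a constant
number of symbols per event on average.

The idea is to describe $\cE_n$ once, using $O(n)$ symbols. Since an upper
bound on $l(\phi)$ constrains all of $\cP$, we can make every measure encode a
solution of $\cE_n$. In such a solution, $x_0$ is $(n/4)^{n-2}$ times
$x_{n-2}$. With a constant number of further symbols per measure, we require
$n$ measures, each of whose values of $x_{n-2}$ is at least the value of $x_0$
for the preceding one.

\begin{proposition}\label{p:short}
Let $n\ge8$ be a power of $2$, and let $C\ge1$ be an integer. There is a
satisfiable formula $f_{n,C}$ of length $O(n)$, with coefficients in
$\{0,\pm1,\pm C\}$, such that every model of $f_{n,C}$ has at least $n$
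measures. Moreover, there are $n^2$ mutually exclusive propositional formulas
$\phi$, each of which satisfies
\[0<l(\phi)\le C^{-(n-1)}(n/4)^{-n(n-2)}\]
in every model of $f_{n,C}$.
\end{proposition}

\begin{theorem}\label{t:short}
Let $N$ be sufficiently large, and let $b\ge1$.
\begin{itemize}
\item[(a)] Every satisfiable formula $f$ with $|f|\le N$ and $\|f\|\le b$ has a
rational model with $O(N)$ measures, $O(N^2)$ worlds, and $O(N^2)$ entries,
each with $O(N^2\log N+Nb)$ bits.
\item[(b)] There is a satisfiable formula $f$ with $|f|\le N$ and $\|f\|\le b$
all of whose models have $\Omega(N)$ measures and $\Omega(N^2)$ worlds. In
every rational model of $f$, there are $\Omega(N^2)$ entries that each have
$\Omega(N^2\log N+Nb)$ bits.
\end{itemize}
Thus, in the worst case, the entries of a smallest rational model take a total
of $\Theta(N^4\log N+N^3b)$ bits when written as fractions in binary.
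\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{p:upper} with $k\le N$ and $H=N2^b$. The
logarithm of each denominator is at most
$(N^2/8+2N+1)\log(N+2)+(N+1)(b+\log N)$, and no numerator exceeds its
denominator.

For (b), let $C=2^{b-1}$, and let $n=\Theta(N)$ be a power of $2$ small enough
that $|f_{n,C}|\le N$. Each of the $n^2$ formulas in Proposition~\ref{p:short}
holds at some world. In a rational model, each of them accounts for a different
entry whose denominator has logarithm at least $(n-1)(b-1)+n(n-2)\log(n/4)$.
\end{proof}

The construction also separates the two readings of the language. FHM
(Theorem~2.6) prove that if $g$ has a model with a single measure, then it has
such a model that is rational and whose entries have
$O(|g|\,\|g\|+|g|\log|g|)$ bits. Suppose that such a formula $g$ forces, in all
of its single-measure models, a positive probability as small as the one forced
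by $f_{n,1}$. Then $|g|(\|g\|+\log|g|)=\Omega(n^2\log n)$. If its coefficients
have $O(\log n)$ bits, then $g$ has length $\Omega(n^2)$, whatever auxiliary
propositions it uses.

\section{Conclusion}

We have determined the worst-case size of a model in the logic of upper
probabilities with integer coefficients. In terms of the number of events, the
answer is exact for worlds (from twelve events on) and asymptotically exact for
precision. In terms of length, it is correct up to constant factors, and it
shows that the only slack of larger order in the HP theorem is in the
dependence on the coefficients. Probabilities and upper probabilities both have
NP-complete satisfiability problems, but with bounded coefficients a model
needs $O(N^2\log N)$ bits for its entries in the first case, and can need
$\Omega(N^4\log N)$ in the second.

These lower bounds concern models that are written out explicitly. They do not
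rule out shorter certificates of satisfiability: one can, for example, list
only the supports of the measures, and recover the probabilities by linear
programming.

Two finer questions remain. We have not determined the exact number of worlds
for $k<12$. Nor do we know the second-order term of $\Prec(k,1)$, which our
bounds place between $-O(k^2\log\log k)$ and $O(k\log k)$.

\appendix

\section{Proofs}\label{a:proofs}

\begin{restated}{Proposition \ref{p:witness}}
If $u$ has a witness family, then it has one with $r\le k$ measures, in which
every support has size at most $k-r+2$ and the sizes of the supports sum to at
most $w_k$.
\end{restated}

\begin{proof}
Call a probability measure $\mu$ \emph{admissible} if $\mu(A_i)\le u_i$ for all
$i$, and call $i$ \emph{tight} for $\mu$ if $\mu(A_i)=u_i$. Write $S_j$ for the
support of $\mu_j$, and $T_j$ for its set of tight indices. A witness family is
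a list of admissible measures such that the sets $T_j$ cover $\{1,\ldots,k\}$.
Choose one that first minimizes $r$, then minimizes $\sum_j|S_j|$, and then
maximizes $\sum_j|T_j|$. Since $r$ is minimal, each $T_j$ contains a
\emph{private} index, which lies in no other $T_{j'}$. Hence $r\le k$ and
$|T_j|\le k-r+1$.

Let $\nu$ be a nonzero signed measure on $S_j$ of total mass $0$, with
$\nu(A_i)\le0$ for all $i\in T_j$. By \emph{pushing} $\mu_j$ along $\nu$ we mean
replacing it by $\mu_j+t\nu$, for the largest $t$ that gives an admissible
probability measure. This $t$ is positive and finite. After the push, either
the support has become smaller or some index outside $T_j$ has become tight.

For $w\in S_j$, let $e_w=(1,(1_{A_i}(w))_{i\in T_j})$. These vectors are
linearly independent. Otherwise, a dependence gives a $\nu$ as above with
$\nu(A_i)=0$ for all $i\in T_j$. Pushing along it preserves the witness family,
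and either shrinks $S_j$ or leaves it unchanged and enlarges $T_j$, contrary to
our choice. Therefore
\begin{equation}\label{e:supp}
|S_j|\le|T_j|+1\le k-r+2.
\end{equation}
If $|S_j|\le k-r+1$ for every $j$, then
$\sum_j|S_j|\le r(k-r+1)\le\lfloor(k+1)^2/4\rfloor$, and we are done.

Suppose instead that $|S_1|=k-r+2$, say. Then $|T_1|=k-r+1$, and the vectors
$e_w$ for $w\in S_1$ form a basis of $\mathbb{R}^{1+|T_1|}$. The complement of
$T_1$ has $r-1$ elements, so it consists of one private index $i_j$ of each
$T_j$ with $j\ge2$. In particular, $T_j\subseteq T_1\cup\{i_j\}$.

We claim that no $i\in T_1$ lies in two of $T_2,\ldots,T_r$. Suppose that one
does. Since the $e_w$ form a basis, there is a signed measure $\nu$ on $S_1$ of
total mass $0$ with $\nu(A_i)=-1$ and $\nu(A_{i'})=0$ for all other
$i'\in T_1$. Push $\mu_1$ along $\nu$. We still have a witness family, because
$i$ is tight for another measure. The support cannot have become smaller, so
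some $i_j$ has become tight. Every index of $T_j$ other than $i$ is now tight
for the new $\mu_1$, and $i$ is tight for some $\mu_{j'}$ with
$j'\notin\{1,j\}$. We can therefore delete $\mu_j$, contradicting the
minimality of $r$.

So every index lies in at most two of the sets $T_j$, and at least $r$ indices
lie in only one. Thus $\sum_j|T_j|\le2k-r$, and (\ref{e:supp}) gives
$\sum_j|S_j|\le2k$.
\end{proof}

\begin{restated}{Proposition \ref{p:upper}}
Every satisfiable formula with $k$ events and height at most $H$ has a rational
model with at most $k$ measures, at most $w_k$ worlds, and at most $w_k$
entries, in which every entry has denominator at most
$\max_{0\le a\le k}(k+2)^{a(k-a)/2+2k+1}H^{k-a+1}$.
\end{restated}

\begin{proof}
Let $M$ be the closure of a model of the formula $f$. Let $A_1,\ldots,A_k$ be
the sets defined by the events of $f$, and let $u$ be the vector of their upper
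probabilities. Take a witness family as in Proposition~\ref{p:witness}, with
supports $S_j$ and sets of tight indices $T_j$. We set up a linear program in
the variables $x_{jw}$ (for $w\in S_j$), $u'_1,\ldots,u'_k$, and $\eps$. For
each $j$, there is a \emph{block} of constraints
\[x_{jw}\ge0\quad(w\in S_j),\qquad\sum_{w\in S_j}x_{jw}=1,\qquad
\sum_{w\in S_j\cap A_i}x_{jw}\le u'_i\quad(1\le i\le k),\]
where the last constraint is required to be an equality if $i\in T_j$. The
\emph{outer} constraints are $0\le\eps\le1$, together with one constraint for
each basic likelihood formula $\sum_i\theta_il(\phi_i)\ge\alpha$ in $f$. This
constraint is $\sum_i\theta_iu'_i\ge\alpha$ if that formula is true in $M$, and
$\sum_i\theta_iu'_i+\eps\le\alpha$ if it is false.

A feasible point defines $r$ measures on $\bigcup_jS_j$. Their upper
probabilities are the $u'_i$, because the $T_j$ cover all the indices. If
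$\eps>0$, every basic likelihood formula in $f$ has the same truth value as in
$M$, so we get a model of $f$ with at most $w_k$ worlds and entries. The
feasible region is bounded, and the witness family gives a point in it with
$\eps>0$. Hence it has a vertex with $\eps>0$.

This vertex is the unique solution of a nonsingular square system, obtained by
reading $\sum_j|S_j|+k+1$ of the constraints as equations. The variables
$x_{jw}$ occur only in block $j$, so this block supplies at least $|S_j|$ of
the equations. Call it \emph{active} if it supplies more, and let $a\le r$ be
the number of active blocks. At most $k+1-a$ of the equations are then outer
constraints. If we list the equations and variables of the inactive blocks
last, the matrix of the system has the form
\[\begin{pmatrix}X&0\\ *&\operatorname{diag}(X_j)\end{pmatrix},\]
where $X_j$ is a square matrix of order $|S_j|\le k+1$ for each inactive $j$.
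The matrices $X$ and $X_j$ are nonsingular, and $X$ has order at most
\[a(k-r+2)+k+1\le a(k-a)+3k+1.\]
A row from a block has Euclidean norm at most $\sqrt{k+2}$, and an outer row
has norm at most $H\sqrt{k+2}$. By Hadamard's inequality,
\[|\det X|\le(k+2)^{(a(k-a)+3k+1)/2}H^{k+1-a},\qquad
|\det X_j|\le(k+2)^{(k+1)/2}.\]
All coefficients and right-hand sides are integers. By Cramer's rule, the
variables belonging to $X$ have denominators dividing $\det X$, and those of an
inactive block $j$ have denominators dividing $\det X\cdot\det X_j$. This gives
the stated bound.
\end{proof}

\begin{restated}{Lemma \ref{l:amp}}
The real solutions of $\cE_h$ are the multiples of one integer vector. In this
vector, $x_a=(h/4)^{h-2-a}$ for $0\le a\le h-2$, and every coordinate has
absolute value at most $(h/4)^{h-2}$.
\end{restated}

\begin{proof}
If $a$ and $a''$ are nonzero, then the number of $a'$ with
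$\ip a{a'}=\ip{a'}{a''}=1$ is $h/2$ when $a=a''$, and $h/4$ otherwise. Thus
(E1) and (E2) imply that, for $a\ne0$,
\[\sum_{a':\,\ip a{a'}=1}z_{a'}
=-\frac h4\,x_a-\frac h4\,(x_1+\cdots+x_{h-1})=-\frac h4\,x_a.\]
In their presence, (E3) is therefore equivalent to $x_{a-1}=(h/4)x_a$ for
$1\le a\le h-2$. So $x_{h-2}$ can be chosen freely. It determines
$x_0,\ldots,x_{h-3}$; then (E1) determines $x_{h-1}$, and (E2) determines the
$z_a$. Take $x_{h-2}=1$. All coordinates are then integers, and
$x_{h-1}=-\sigma$, where $\sigma=x_1+\cdots+x_{h-2}\le(h/4)^{h-2}$. Every subset
sum of $x_1,\ldots,x_{h-1}$ lies in $[-\sigma,\sigma]$, and hence so does every
$z_a$.
\end{proof}

\begin{restated}{Proposition \ref{p:weights}}
There are integers $s$, $c$, and $v_1,\ldots,v_n$, depending only on $h$ and
$m$, with $n+2\le s\le n+O(\log n)$, $1\le c\le O(n)$, and $0\le v_i\le R$, for
which the following holds. For all integers $Q$ and $a$ with $R/2\le Q<R$ and
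$0\le a<R$, there is a rigid vector $y$ of length $s$ and sum $2cQ$ such that
$y_0=a$ and $y_i=v_i$ for $1\le i\le n$.
\end{restated}

\begin{proof}
Call a nonzero integer vector \emph{determined} if it spans the solution space
of a homogeneous linear system with coefficients $0$ and $1$. If we append to a
determined vector the negative of the sum of some of its coordinates, the
result is again determined, since this adds one unknown and one equation that
defines it. Every coordinate appended below is of this kind.

Let $B=h/4=2^{d-2}$. Take $m$ copies of $\cE_h$, and identify the unknown $x_0$
of each copy but the last with the unknown $x_{h-2}$ of the next. There are
$m(2h-1)-(m-1)=n$ unknowns. By Lemma~\ref{l:amp}, we obtain a determined vector
whose coordinates include $1,B,B^2,\ldots,B^{m(h-2)}=R$ and have absolute value
at most $R$. Let $v_1,\ldots,v_n$ be these absolute values.

We first append $a$. Write $a$ in base $B$, and write each digit in binary.
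This gives $a=\sum_{e=0}^{d-3}2^eG_e$, where each $G_e$ is a sum of distinct
powers of $B$ below $R$, and hence a sum of coordinates. Append $0$. Then, for
$e=d-3,\ldots,0$ in turn, if the last coordinate is $g$, append
\[-g,\quad-g,\quad-G_e,\quad2g+G_e.\]
We have appended $4d-7$ coordinates, each of absolute value at most $a$, and
the last of them is $a$. Append $Q$ in the same way. The vector now has length
$n'=n+8d-14$, and its coordinates have absolute value at most $R\le2Q$.

We next adjust the sum. Let $P^+$ be the sum of the positive coordinates at
this point, and let $-P^-$ be the sum of the negative ones. With
$L=\lceil\log(2n')\rceil$, we have $P^+,P^-\le2^LQ$. Append
\[-Q,\ Q,\ -2Q,\ 2Q,\ \ldots,\ -2^LQ,\ 2^LQ.\]
Here $-2^eQ$ is the negative of the sum of the earlier coordinate $Q$ and the
new coordinates $Q,2Q,\ldots,2^{e-1}Q$. Then append $2^LQ-P^+\ge0$, which is
the negative of the sum of $-2^LQ$ and the coordinates counted in $P^+$. The
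positive coordinates now sum to $cQ$, where $c=3\cdot2^L-1$. The absolute
values of the negative coordinates sum to $P^-+(2^{L+1}-1)Q\le cQ$. Finally,
append the negative of the sum of all the coordinates, which is at most $0$.
The result is a determined vector $x$, of length $s=n'+2L+4$, whose positive
coordinates sum to $cQ$ and whose negative coordinates sum to $-cQ$. Since
$d\le\log n$, the numbers $s$ and $c$ satisfy the stated bounds.

Let $y_i=|x_i|$, with the coordinates ordered so that $y$ begins
$a,v_1,\ldots,v_n$. Its sum is $2cQ$. As $x$ is determined, the $0$--$1$
vectors orthogonal to $x$ span the hyperplane $x\cdot\xi=0$. They include the
zero vector, so they also span it affinely. Let $\xi\mapsto\xi'$ be the affine
bijection that replaces $\xi_i$ by $1-\xi_i$ whenever $x_i<0$. It preserves
$\{0,1\}^s$, and $y\cdot\xi'=x\cdot\xi+cQ$. Hence $E(y)$ affinely spans the
hyperplane $y\cdot\xi=cQ$, and $y$ is rigid.
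\end{proof}

\begin{restated}{Proposition \ref{p:short}}
Let $n\ge8$ be a power of $2$, and let $C\ge1$ be an integer. There is a
satisfiable formula $f_{n,C}$ of length $O(n)$, with coefficients in
$\{0,\pm1,\pm C\}$, such that every model of $f_{n,C}$ has at least $n$
measures. Moreover, there are $n^2$ mutually exclusive propositional formulas
$\phi$, each of which satisfies $0<l(\phi)\le C^{-(n-1)}(n/4)^{-n(n-2)}$ in
every model of $f_{n,C}$.
\end{restated}

\begin{proof}
Let $n=2^d$ and $D=(n/4)^{n-2}$, and write $\oplus$ for exclusive or.

\emph{The propositional part.} We use primitive propositions $c$, $e$, and
$v_1,\ldots,v_d$. The last $d$ of these are the binary digits of a number in
$\{0,\ldots,n-1\}$, which we call the \emph{label} of a world. Following
Tseitin (1968), we keep formulas short by giving names to subformulas. There is
a proposition $t_\sigma$ for each binary string $\sigma$ of length at most $d$,
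and a proposition $g_a$ for each $0\le a<n$. There are also propositions
$p_1,\ldots,p_{n+1}$ and $q_1,\ldots,q_{n+1}$. Let $\Delta$ be the conjunction
of the following formulas:
\begin{itemize}
\item $t_\sigma$ for the empty string $\sigma$ and, whenever $|\sigma|=i-1<d$,
the formulas $t_{\sigma0}\Leftrightarrow(t_\sigma\wedge\neg v_i)$ and
$t_{\sigma1}\Leftrightarrow(t_\sigma\wedge v_i)$;
\item $\neg g_0$ and, for $a\ne0$, the formula
$g_a\Leftrightarrow(g_{a'}\oplus v_i)$, where $i$ is the position of the first
$1$ in the $d$-digit expansion of $a$, and $a'$ results from changing that
digit to $0$;
\item $p_{i+1}\Rightarrow p_i$ and $q_{i+1}\Rightarrow q_i$, for $1\le i\le n$.
\end{itemize}
Then $\Delta$ has length $O(n)$. Write $\tau_a$ for $t_\sigma$, where $\sigma$
is the $d$-digit expansion of $a$. At worlds satisfying $\Delta$, the
proposition $\tau_a$ says that the label is $a$, and $g_a$ says that the label
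$a'$ satisfies $\ip a{a'}=1$. At these worlds, at most one of the \emph{rows}
$\rho_j=q_j\wedge\neg q_{j+1}$ holds, and at most one of the \emph{columns}
$\kappa_i=p_i\wedge\neg p_{i+1}$ holds ($1\le i,j\le n$). Every choice of $c$,
$e$, a label, a row, and either one column or none extends to an assignment
satisfying $\Delta$.

Let $\Psi$ consist of the following formulas, one for each equation of $\cE_n$:
\begin{gather*}
\neg e\wedge\neg\tau_0,\qquad\qquad
(e\wedge\tau_a)\vee(\neg e\wedge g_a)\quad(1\le a\le n-1),\\
(\neg e\wedge\tau_{a-1})\vee(e\wedge g_a)\quad(1\le a\le n-2).
\end{gather*}

\emph{The formula.} Put $\xi_a=c\oplus(\neg e\wedge\tau_a)$, and use the
abbreviations
\[\alpha_j=l(\neg c)-l(\rho_j\wedge\neg\xi_{n-2}),\qquad
\beta_j=l(\rho_j\wedge\xi_0)-l(c).\]
Let $f_{n,C}$ be the conjunction of
\begin{itemize}
\item[(1)] $l(\neg\Delta)\le0$ and $l(c)+l(\neg c)\le1$;
\item[(2)] $l(c\oplus\psi)\le l(c)$ and $l(\neg(c\oplus\psi))\le l(\neg c)$,
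for $\psi\in\Psi$;
\item[(3)] $l(\rho_j)\ge1$, for $1\le j\le n$;
\item[(4)] $\alpha_{j+1}\ge C\beta_j$, for $1\le j<n$;
\item[(5)] $l(\kappa_i)+l(\neg\kappa_i)\le1$ and $0<l(\kappa_i)\le\alpha_1$,
for $1\le i\le n$.
\end{itemize}
Apart from the one conjunct containing $\Delta$, there are $O(n)$ conjuncts of
constant length. So $|f_{n,C}|=O(n)$, and the coefficients are as stated.

\emph{Properties of every model.} Let $\mu$ be a measure in the closure of a
model. By item~(1), $\mu(\Delta)=1$, $\mu(c)=l(c)$, and
$\mu(\neg c)=l(\neg c)$. Define
\[\nu(\psi)=\mu(c\oplus\psi)-\mu(c)=\mu(\psi\wedge\neg c)-\mu(\psi\wedge c).\]
The second expression shows that $\nu$ is a signed measure, concentrated on
$\Delta$. By item~(2), $\nu(\psi)=0$ for all $\psi\in\Psi$. This says precisely
that the numbers $x_a=\nu(\neg e\wedge\tau_a)$ and $z_a=\nu(e\wedge\tau_a)$
satisfy $\cE_n$. By Lemma~\ref{l:amp}, $x_0=Dx_{n-2}$. Note also that
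$\mu(\xi_a)=l(c)+x_a$ and $\mu(\neg\xi_a)=l(\neg c)-x_a$.

By item~(3), the closure contains a measure $\mu_j$ with $\mu_j(\rho_j)=1$. For
the numbers $x_a$ associated with this measure,
\[\alpha_j\le l(\neg c)-\mu_j(\neg\xi_{n-2})=x_{n-2},\qquad
\beta_j\ge\mu_j(\xi_0)-l(c)=x_0.\]
Hence $\beta_j\ge D\alpha_j$ for every $j$. Together with item~(4), this gives
\[1\ge\beta_n\ge C^{n-1}D^n\alpha_1.\]
By item~(5), every measure gives $\kappa_i$ the same positive probability
$l(\kappa_i)\le\alpha_1$. Since $\mu_j(\Delta\wedge\rho_j)=1$, the upper
probability of $\Delta\wedge\rho_j\wedge\kappa_i$ is exactly $l(\kappa_i)$.
These are the required $n^2$ exclusive formulas. If the original model has
finitely many measures, then its suprema are attained, and the $n$ exclusive
formulas $\Delta\wedge\rho_j$ receive probability $1$ from $n$ different
measures.

\emph{Satisfiability.} Let $(x^*,z^*)$ be the solution of $\cE_n$ with
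$x^*_{n-2}=1$, so that $x^*_0=D$. The system has no unknown $z_0$; define
$z^*_0$ so that $\sum_{a=0}^{n-1}(x^*_a+z^*_a)=0$. For $\eps>0$, put
$\eps_j=(CD)^{j-1}\eps$. We define measures $\mu_1,\ldots,\mu_n$ on the
assignments satisfying $\Delta$. Under $\mu_j$, the joint distribution of $c$,
$e$, and the label is given by
\begin{align*}
\mu_j(\neg c\wedge\neg e\wedge\tau_a)&=\frac1{4n}+\frac{\eps_jx^*_a}2,&
\mu_j(c\wedge\neg e\wedge\tau_a)&=\frac1{4n}-\frac{\eps_jx^*_a}2,\\
\mu_j(\neg c\wedge e\wedge\tau_a)&=\frac1{4n}+\frac{\eps_jz^*_a}2,&
\mu_j(c\wedge e\wedge\tau_a)&=\frac1{4n}-\frac{\eps_jz^*_a}2.
\end{align*}
The row $\rho_j$ holds with certainty. Independently, each column holds with
probability $\eps$, and none holds with probability $1-n\eps$. For small enough
$\eps$, these are probability measures.

By the choice of $z_0^*$, we have $\mu_j(c)=1/2$ for all $j$, so item~(1)
holds. The signed measure associated with $\mu_j$ has coordinates
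$\eps_j(x^*,z^*)$, so item~(2) holds. Item~(3) is immediate. Only $\mu_j$ gives
$\rho_j$ positive probability, so $\alpha_j=\eps_j$ and $\beta_j=D\eps_j$,
which gives item~(4). Finally, $l(\kappa_i)=\eps=\alpha_1$ and
$l(\neg\kappa_i)=1-\eps$, which gives item~(5).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Alon, N., \& V\~u, V. H. (1997). Anti-Hadamard matrices, coin weighing,
threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial
Theory, Series A}, \emph{79}(1), 133--160.

\item arXiv:2612.28495 (2026). Positive discrepancy and the denominators of
binary matrices. Preprint.

\item Fagin, R., Halpern, J. Y., \& Megiddo, N. (1990). A logic for reasoning
about probabilities. \emph{Information and Computation}, \emph{87}(1/2),
78--128.

\item Halpern, J. Y., \& Pucella, R. (2002). A logic for reasoning about upper
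probabilities. \emph{Journal of Artificial Intelligence Research}, \emph{17},
57--81.

\item Halpern, J. Y., \& Pucella, R. (2007). Characterizing and reasoning about
probabilistic and non-probabilistic expectation. \emph{Journal of the ACM},
\emph{54}(3).

\item Harrison-Trainor, M., Holliday, W. H., \& Icard, T. F., III (2017).
Preferential structures for comparative probabilistic reasoning. In
\emph{Proceedings of AAAI 2017}. Corrected version, arXiv:2104.02287.

\item H{\aa}stad, J. (1994). On the size of weights for threshold gates.
\emph{SIAM Journal on Discrete Mathematics}, \emph{7}(3), 484--492.

\item Kokkinis, I. (2017). The complexity of satisfiability in non-iterated and
iterated probabilistic logics. arXiv:1712.00810.

\item Tseitin, G. S. (1968). On the complexity of derivation in propositional
calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic,
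Part II}, pp.~115--125.
\end{list}

\end{document}
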